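# Dimension-Free Partial Smoothing of Bilevel Responses and Its Exponential Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial smoothing methods for bilevel optimization, such as Bi-ZOL, replace the Jacobian of a Lipschitz response $y:\mathbb R^n\to\mathbb R^m$ by the Jacobian of its average over a ball. The resulting direction respects the nonsmooth chain rule for every upper-level objective, but its analysis carries a smoothness factor $\sqrt n$. We ask whether another smoothing can remove this factor when the chain rule may be violated by a tolerance $\eta$. We show that it can for every $\eta\in(0,1]$: the factor $\exp(O(\eta^{-2}\log(2m)\log(2m/\eta)))$ is attainable in all dimensions $n$. We also show that an exponential price is unavoidable. In the worst case, every smoothing has a factor of at least $c\min\{\sqrt n,2^m,2^{c/\eta}\}$, even if it is nonlinear and knows the whole response. Consequently, when $m$ lies between $\log_2 n$ and a power of $\log n$, ball averaging is optimal up to a constant for $\eta\le c/\log n$, while the optimal factor falls to $n^{o(1)}$ slightly above $\eta=1/\sqrt{\log n}$.

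## I. Introduction

In incentive design and hierarchical control, a leader often knows its own objective but only observes the reactions of its followers. Follower constraints make this response nonsmooth. Partial smoothing regularizes the response and leaves the leader's partial derivatives untouched [1]–[3].

For Bi-ZOL, Jiang and Bolognani [1] average the response over a ball of radius $\delta$. Their analysis rests on three properties of this average:

- It is uniformly close to the response.
- For every upper-level objective, it yields a Goldstein subgradient of an anchored chain-rule model. This controls the structural bias.
- Its Jacobian is Lipschitz, with a constant proportional to $\sqrt n/\delta$. This constant enters the iteration count.

The second property holds exactly, although the final stationarity certificate is only approximate. A small violation would therefore be harmless. *Can such a violation be traded for a smoothness constant that does not depend on $n$, and at what rate?*

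Two lines of earlier work bear on this question. The first concerns scalar functions. Ball averaging produces Goldstein subgradients [4], and its factor $\sqrt n$ is essentially optimal among randomized smoothings [5]. Kornowski and Shamir [6] extend this optimality, up to logarithms, to translation-invariant smoothers that make polynomially many nearby queries. Kornowski [7] proves an exponential query bound for deterministic smoothers. These obstacles come from restricting the smoother. Without restrictions, Lasry–Lions regularization [8], [9] has a dimension-free constant and gradients compatible with the Clarke subdifferential; see also [10].

The second line concerns vector-valued maps. With an infinite-dimensional range, uniform approximation by uniformly smooth maps can fail [11], [12]. With a finite-dimensional range, one can regularize each component separately; see the discussion of vector-valued envelopes in [13]. This makes each row of the Jacobian a valid subgradient. The bilevel chain rule, however, involves arbitrary linear combinations of the rows, and a nonlinear regularization need not preserve those.

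We make three contributions.

- We construct, for every positive tolerance, a smoothing whose whole Jacobian is close to a convex combination of nearby response Jacobians and whose smoothness constant is independent of $n$.
- We prove that this constant must grow exponentially in the inverse tolerance, already with $O(1/\eta)$ response components. The bound places no restriction on how the smoothing is computed.
- For polylogarithmically many components, we locate the tolerance at which ball averaging stops being optimal. It lies between $1/\log n$ and $1/\sqrt{\log n}$, up to constants and a factor $\log\log n$.

To our knowledge, neither bound was known. The powers of $1/\eta$ in their exponents do not match, and the construction is an existence result rather than a query-efficient algorithm.

Section II formulates the problem. Sections III and IV give the upper and lower bounds, and Section V concludes. Longer proofs are in the appendices.

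### A. Notation and Preliminaries

*Notation.* The unit ball and sphere of $\mathbb R^n$ are $\mathbb B_n$ and $\mathbb S^{n-1}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_p$ are the operator, Frobenius, nuclear and Schatten norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The *curvature* of a $C^1$ map is the Lipschitz constant of its Jacobian in the operator norm. We write $\Delta_vf(x)=f(x+v)-f(x)$. The letters $c,C$ denote positive absolute constants.

*Nonsmooth analysis.* Let $\partial^c$ and $\mathrm J^c$ denote the Clarke subdifferential and generalized Jacobian [14]. For a Lipschitz map $y$, define the compact convex set

$$
\mathcal J_\delta y(x)=\operatorname{conv}\bigcup_{\|s-x\|\le\delta}\mathrm J^cy(s).
$$

For a scalar function $f$, this is the Goldstein subdifferential $\partial_\delta f(x)$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant. We also use the divergence theorem in the form

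$$
\mathbb E\,\nabla f(\rho\xi)=\frac m\rho\,\mathbb E[f(\rho w)w],
\qquad \xi\sim\mathrm{Unif}(\mathbb B_m),\quad w\sim\mathrm{Unif}(\mathbb S^{m-1}).
\tag{1}
$$

## II. Problem Formulation

The leader minimizes $\tilde\varphi(x)=\varphi(x,y(x))$ over a compact convex set $\mathcal X\subset\mathbb R^n$, where $y(x)\in\mathbb R^m$ is the unique lower-level solution.

**Assumption 1 (Response regularity).** The response $y:\mathbb R^n\to\mathbb R^m$ is $L$-Lipschitz.

A response given on a neighborhood of $\mathcal X$ can be extended by Kirszbraun's theorem. Conversely, every Lipschitz map is the response of the strongly convex problem $\min_\xi\frac12\|\xi-y(x)\|^2$.

Write $d_x=\nabla_1\varphi(x,y(x))$ and $d_y=\nabla_2\varphi(x,y(x))$. The anchored model of [1] is

$$
Q_x(u)=\tilde\varphi(x)+\langle d_x,u-x\rangle+\langle d_y,y(u)-y(x)\rangle .
$$

By [1, Prop. 2], the ball average $y_\delta(x)=\mathbb E_{\xi\sim\mathrm{Unif}(\mathbb B_n)}\,y(x+\delta\xi)$ satisfies

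$$
d_x+\mathrm Jy_\delta(x)^\top d_y\in\partial_\delta Q_x(x)=\{d_x+V^\top d_y:V\in\mathcal J_\delta y(x)\}
$$

for every objective. We relax this inclusion.

**Definition 1 (Response surrogate).** Let $\delta>0$ and $0\le\eta\le1$. A $C^1$ map $\hat y:\mathbb R^n\to\mathbb R^m$ is a *$(\delta,\eta)$-surrogate* of $y$ if, for all $x\in\mathbb R^n$ and $d\in\mathbb R^m$,

$$
\|\hat y(x)-y(x)\|\le L\delta,
\tag{2}
$$

$$
\min_{V\in\mathcal J_\delta y(x)}\|(\mathrm J\hat y(x)-V)^\top d\|\le\eta L\|d\|.
\tag{3}
$$

**Definition 2 (Optimal smoothing factor).** The number $K(n,m,\eta)$ is the infimum of all $K$ such that, for all $L,\delta>0$, every $L$-Lipschitz response has a $(\delta,\eta)$-surrogate of curvature at most $KL/\delta$.

The ball average is a $(\delta,0)$-surrogate. Applying (1) in $\mathbb R^n$, with $\mathbb E|\langle w,v\rangle|\le\|v\|/\sqrt n$, gives

$$
K(n,m,\eta)\le\sqrt n.
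\tag{4}
$$

Any surrogate supplies the estimates used in the Bi-ZOL analysis. As in [1], let $\omega_y^c(x,\delta)$ be the supremum of $\operatorname{dist}(V,\mathrm J^cy(x))$ over $V\in\mathrm J^cy(s)$ and $\|s-x\|\le\delta$.

**Proposition 1 (Bias and smoothness of a surrogate).** Suppose that $\nabla\varphi$ is $L_\varphi$-Lipschitz and that $\|\nabla_2\varphi\|\le M_y$ at the points considered. Let $\hat y$ be a $(\delta,\eta)$-surrogate of curvature $\Lambda$. Put $\hat g(x)=d_x+\mathrm J\hat y(x)^\top d_y$ and $\bar\varphi(x)=\varphi(x,\hat y(x))$. Then

$$
\operatorname{dist}(\hat g(x),\partial^c\tilde\varphi(x))\le\|d_y\|\big(\omega_y^c(x,\delta)+\eta L\big),
$$

$$
\|\nabla\bar\varphi(x)-\hat g(x)\|\le(1+2L)L_\varphi L\delta,
$$

and $\nabla\bar\varphi$ is Lipschitz with constant $(1+2L)^2L_\varphi+M_y\Lambda$.

*Proof.* By convexity, every element of $\mathcal J_\delta y(x)$ is within $\omega_y^c(x,\delta)$ of $\mathrm J^cy(x)$. The first claim follows from (3) and the Clarke chain rule. Condition (3) also gives $\|\mathrm J\hat y\|\le2L$. The other claims then follow from $\nabla\bar\varphi(x)=[\,I\;\;\mathrm J\hat y(x)^\top]\nabla\varphi(x,\hat y(x))$. ∎

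Thus $K(n,m,\eta)$ is the best factor that can replace $\sqrt n$ in this smoothness estimate. The tolerance adds only $\eta LM_y$ to the structural bias.

## III. Dimension-Free Partial Smoothing

Rescaling the input and output reduces the problem to $L=\delta=1$, which we assume in the construction. We first satisfy one linear test of the chain rule at each point, and then combine many such smoothings.

### A. Smoothing Against One Test Field

We need two consequences of classical results. The first uses Lasry–Lions regularization. The second uses the representation of a Lipschitz map as a partial gradient from [15], which rests on Wells' extension theorem [11].

**Lemma 1 (Auxiliary regularizations).** Let $r,\rho>0$.

(a) For every $L$-Lipschitz $f:\mathbb R^n\to\mathbb R$, there is a function $\tilde f$ of curvature at most $4L/r$ such that $|\tilde f-f|\le Lr$ and $\nabla\tilde f(x)\in\partial_rf(x)$ for all $x$.

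(b) For every $1$-Lipschitz $y:\mathbb R^n\to\mathbb R^m$, there is a $1$-Lipschitz map $\tilde y$ of curvature at most $m/\rho$ such that $\|\tilde y-y\|\le\rho$.

*Proof.* See Appendix A-A. ∎

Our tests are the matrices in $\mathcal M=\{M\in\mathbb R^{m\times n}:\|M\|_*\le1\}$. The set $\mathcal J_1y(x)$ can jump as $x$ moves, so we use the penalized support function

$$
\mathcal S_x(M)=\sup\{\langle M,V\rangle-2\|s-x\|:\ s\in\mathbb R^n,\ V\in\mathrm J^cy(s)\}.
$$

It is convex in $M$, $1$-Lipschitz in $M$ for the nuclear norm, and $2$-Lipschitz in $x$. For $M\in\mathcal M$ we have $|\langle M,V\rangle|\le1$, so points with $\|s-x\|>1$ do worse than $s=x$. Hence

$$
\mathcal S_x(M)\le\max_{V\in\mathcal J_1y(x)}\langle M,V\rangle,\qquad M\in\mathcal M.
\tag{5}
$$

**Lemma 2 (One test field).** Let $0<\epsilon\le1/3$ and $\Lambda\ge1$. Let $M:\mathbb R^n\to\mathcal M$ be $\Lambda$-Lipschitz in the operator norm. There is a map $z$ of curvature at most $16m^{7/2}\epsilon^{-3}\Lambda$ such that, for all $x$,

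$$
\|z(x)-y(x)\|\le1,\qquad\|\mathrm Jz(x)\|\le2,\qquad
\langle M(x),\mathrm Jz(x)\rangle\le\mathcal S_x(M(x))+5\epsilon .
$$

*Proof.* See Appendix A-B. ∎

The test at $x$ sees derivatives only along the $m$ rows of $M(x)$. Averaging in these directions is enough to pass it, and the remaining directions can be regularized nonlinearly at a finer scale. This is why $n$ does not appear.

### B. Smoothing Against All Tests

**Theorem 1 (Dimension-free surrogates).** For all $n,m\ge1$ and $0<\eta\le1$,

$$
K(n,m,\eta)\le\exp\!\Big(C\eta^{-2}\log(2m)\log\frac{2m}\eta\Big).
\tag{6}
$$

The surrogate can be chosen to satisfy the stronger condition

$$
\min_{V\in\mathcal J_\delta y(x)}\|\mathrm J\hat y(x)-V\|\le\eta L\qquad\text{for all }x.
\tag{7}
$$

*Proof sketch.* At every point, a no-regret learner selects a test using the Jacobians of the maps constructed so far. These tests form a field that is close to a Lipschitz one, and Lemma 2 supplies a new map that passes it. After $O(\eta^{-2}\log(2m))$ rounds, the average of the maps passes all tests. Each round multiplies the curvature by a polynomial in $m/\eta$. At a single point, this is the reduction from Blackwell approachability [16] to regret minimization [17]. Appendix A-C contains the full proof. ∎

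**Remark 1 (Scope of the construction).** By (7), every closed convex constraint satisfied by the response Jacobians is inherited up to distance $\eta L$. The construction uses the whole response. It does not reduce the query complexity of Bi-ZOL, and the oracle lower bound of [6] still applies to its implementation.

## IV. The Exponential Price of Consistency

We now construct a response for which the loss of a constant factor over many rounds cannot be avoided.

### A. A Hierarchical Response

Fix a power of four $N\ge4$. We need a symmetric orthogonal matrix $H\in\{\pm N^{-1/2}\}^{N\times N}$ and a random vector $\sigma\in\{\pm1\}^N$ such that

$$
\sigma_1,\dots,\sigma_N\text{ are unbiased and pairwise independent},\qquad H\sigma\in\{\pm1\}^N.
\tag{8}
$$

For $N=4$, take $H=\frac12\mathbf 1\mathbf 1^\top-I$ and let $\sigma$ be uniform on the eight sign vectors with product $1$. Then $H\sigma=\pm\sigma$. For larger $N$, take tensor powers of $H$ and tensor products of independent copies of $\sigma$. These preserve $\mathbb E\sigma=0$ and $\mathbb E\sigma\sigma^\top=I$, which for signs imply pairwise independence. Such sign vectors are instances of bent functions [18].

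Consider the complete $N$-ary tree with leaves at height $0$ and root at height $k$. Each leaf carries one coordinate of $x$, and each internal node carries $N$ coordinates. There are at most $3N^k$ coordinates in total. Put $r_h=N^{h/2}$.

A leaf with coordinate $a$ has value $\sin a$. A node of height $h\ge1$, with coordinates $a_1,\dots,a_N$ and child values $f=(f_1,\dots,f_N)$, has value

$$
\frac1{\sqrt N}\sum_{j=1}^N\sin(a_j/r_h)\,(Hf)_j .
\tag{9}
$$

Let $F(x)$ be the value of the root. By (8), a node can either pass on the value of any one child or add all children with weights $\sigma_i/\sqrt N$. The first option exposes a single leaf, while the second amplifies the signal.

A *family* is the set of coordinates carried by $N$ sibling nodes. The coordinates of the root also form a family. Give each coordinate a label from

$$
\{(2l-1)/N^2-1:\ l=1,\dots,N^2\}\subset[-1,1],
$$

so that labels within a family are distinct and the labels of each internal node sum to zero. This is possible because the labels can be assigned in opposite pairs. Distinct labels differ by at least $2/N^2$.

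Expanding (9) expresses $F$ as a linear combination of products of sines. Each product contains exactly one coordinate of each height. Let $P_h$ be obtained by multiplying each product by the label of its coordinate of height $h$. The response is

$$
y=(F,P_0,\dots,P_k)\in\mathbb R^{k+2}.
\tag{10}
$$

**Lemma 3 (Uniform Lipschitz constant).** The response (10) is $4$-Lipschitz for all $k$ and $N$.

*Proof.* See Appendix B-A. ∎

The components $P_h$ force the first component of a surrogate to be almost additive within every family.

**Lemma 4 (Mixed differences of a surrogate).** Let $(\hat F,\hat P_0,\dots,\hat P_k)$ satisfy (3) for the response (10), with $L=4$. For distinct coordinates $i,i'$ in one family, the function $Z=\hat F$ satisfies

$$
|\Delta_{\alpha e_i}\Delta_{\alpha'e_{i'}}Z(x)|\le6N^2\eta\,(|\alpha|+|\alpha'|)
\qquad\text{for all }x,\alpha,\alpha'.
\tag{11}
$$

*Proof.* Let $h$ be the height of the family, and let $t,t'$ be the two labels. The function $P_h-tF$ does not depend on $x_i$. Condition (3) therefore gives

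$$
|\partial_i(\hat P_h-t\hat F)|\le4\sqrt2\,\eta\le6\eta .
$$

Likewise, $|\partial_{i'}(\hat P_h-t'\hat F)|\le6\eta$. The mixed differences of these two functions are at most $12\eta|\alpha|$ and $12\eta|\alpha'|$ in absolute value. The functions differ by $(t'-t)\hat F$, and $|t'-t|\ge2/N^2$. ∎

An almost additive function of small curvature cannot follow the leaves, and (9) amplifies its error at every level.

**Lemma 5 (Error amplification).** Let $k\ge0$. If $Z$ has curvature at most $\Lambda$ and satisfies (11) in every family, then

$$
\sup_x|Z(x)-F(x)|\ge r_k\,(1-4\Lambda-25kN^7\eta).
$$

*Proof.* See Appendix B-B. ∎

### B. Lower Bound and Optimality of Ball Averaging

**Theorem 2 (Lower bound for all surrogates).** Let $k\ge1$ and let $N\ge4$ be a power of four. If $n\ge3N^k$, $m\ge k+2$ and $0\le\eta\le1/(100kN^7)$, then

$$
K(n,m,\eta)\ge N^{k/2}/512.
\tag{12}
$$

Consequently, for all $n,m\ge1$ and $0<\eta\le1$,

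$$
K(n,m,\eta)\ge c\min\{\sqrt n,\ 2^m,\ 2^{c/\eta}\}.
\tag{13}
$$

*Proof.* Pad the response (10) with unused coordinates and zero components. Take $L=4$ and $\delta=r_k/16$. Consider any surrogate of curvature $\Lambda$, and freeze the unused coordinates. Lemmas 4 and 5, together with (2), give

$$
\frac{r_k}4\ge r_k\Big(\frac34-4\Lambda\Big).
$$

Hence $\Lambda\ge1/8$, so $\Lambda\delta/L\ge r_k/512$. This proves (12).

For (13), take $N=4$ and the largest admissible $k$. If no $k\ge1$ is admissible, the minimum in (13) is bounded by an absolute constant. In that case, Lemma 5 with $k=0$, applied to $y=(\sin x_1,0,\dots,0)$ with $L=1$ and $\delta=1/2$, gives $K\ge1/16$. ∎

**Corollary 1 (Price of dimension independence).** Let $K_\infty(m,\eta)=\sup_nK(n,m,\eta)$. This number is finite for every $\eta\in(0,1]$. For $m=\lceil1/\eta\rceil$,

$$
c\,e^{c/\eta}\le K_\infty(m,\eta)\le\exp\big(C\eta^{-2}\log^2(2/\eta)\big).
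$$

For each fixed $m\ge3$, there is $c_m>0$ such that $K_\infty(m,\eta)\ge c_m\eta^{-(m-2)/14}$.

*Proof.* The first two claims follow from (6) and (13). For the last, apply (12) with $k=m-2$ and the largest admissible $N$. If no $N$ is admissible, use $K\ge1/16$. ∎

In particular, no dimension-free bound is polynomial in $m$ and $1/\eta$. Nor is there a bound $C(m)\eta^{-a}$ with an exponent $a$ independent of $m$.

**Corollary 2 (Range of optimality of ball averaging).** Let $n\to\infty$, with $\log_2n\le m\le(\log n)^A$ for a fixed $A$.

1. If $\eta\le c/\log n$, then $K(n,m,\eta)=\Theta(\sqrt n)$.
2. If $\eta\sqrt{\log n}/\log\log n\to\infty$, then $K(n,m,\eta)=n^{o(1)}$.

*Proof.* The first claim combines (4), (13) and monotonicity in $\eta$. In the second case, (6) gives $\log K\le O(\eta^{-2}(\log\log n)^2)=o(\log n)$. ∎

**Remark 2 (Comparison with smoothing one objective).** The proof bounds the curvature of $\hat F$, which is the function $\bar\varphi$ of Proposition 1 for $\varphi(x,y)=y_1$. Lemma 1(a) smooths this same hyperobjective with factor $4$. The whole price therefore comes from asking one smoothed response to serve every objective, as the ball average does.

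**Remark 3 (Piecewise affine responses).** For $\eta>0$, the bound (12) also holds for piecewise affine responses. The map (10) has bounded second derivatives, so its interpolant on a fine regular triangulation approximates both its values and its Jacobians uniformly. The strict inequalities $\sqrt{1+4e}<4$, $4\sqrt2<6$ and $3\pi^2/8<4$ in the proofs absorb the interpolation error.

## V. Conclusions

Any positive tolerance in the bilevel chain rule removes the upper-level dimension from the optimal smoothness constant. The price is exponential in a power of the inverse tolerance. With logarithmically many response components and a tolerance below $c/\log n$, no smoothing improves on the ball average of Bi-ZOL by more than a constant factor in the worst case.

Two quantitative gaps remain. For $m$ of order $1/\eta$, the power of $1/\eta$ in $\log K_\infty$ lies between one and two. For fixed $m\ge2$, our bounds do not decide whether $K_\infty$ is polynomial in $1/\eta$.

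## Appendix A: Proofs for Dimension-Free Partial Smoothing

### A. Proof of Lemma 1

(a) Let $\lambda=r/(4L)$ and define

$$
f_1(u)=\min_s\Big\{f(s)+\frac{\|s-u\|^2}{4\lambda}\Big\},\qquad
\tilde f(x)=\max_u\Big\{f_1(u)-\frac{\|u-x\|^2}{2\lambda}\Big\}.
$$

The Lasry–Lions theorem [8], in the version of [9] that allows unbounded functions, states that this double envelope of a Lipschitz function has a $1/\lambda$-Lipschitz gradient.

Both $f$ and $f_1$ are $L$-Lipschitz. The optimizers therefore satisfy $\|s-u\|\le2\lambda L$ and $\|u-x\|\le\lambda L$. Moreover, $f-\lambda L^2\le f_1\le f$ and $f_1\le\tilde f\le f_1+\lambda L^2/2$, which gives the error bound.

Let $\|v\|\le r/4$. Write the maximizer at $x+v$ as $u+v$, and let $s$ be a minimizer at $u$. Then $\|s-x\|\le3r/4$. Using $u$ and $s+v$ as competitors gives

$$
\tilde f(x+v)-\tilde f(x)\le f_1(u+v)-f_1(u)\le f(s+v)-f(s)\le\max_{g\in\partial_rf(x)}\langle g,v\rangle .
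$$

The last step is Lebourg's mean value theorem [14]. Let $v\to0$ along rays. Since $\partial_rf(x)$ is compact and convex, separation gives $\nabla\tilde f(x)\in\partial_rf(x)$.

(b) By [15, Thm. 1 and the proof of Thm. 2], there is a function $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ with a $1$-Lipschitz gradient such that $\nabla_2\psi(x,0)=y(x)$. Using (1), set

$$
\tilde y(x)=\mathbb E\,\nabla_2\psi(x,\rho\xi)=\frac m\rho\,\mathbb E[\psi(x,\rho w)w].
$$

The first expression is $1$-Lipschitz and lies within $\rho$ of $y$. The second has Jacobian $\frac m\rho\mathbb E[w\,\nabla_1\psi(x,\rho w)^\top]$, which is $m/\rho$-Lipschitz. ∎

### B. Proof of Lemma 2

Set

$$
\tau=\frac\epsilon{\Lambda\sqrt m},\qquad
\rho=\frac{\epsilon\tau}m,\qquad
\Lambda'=\frac m\rho=\frac{m^{5/2}\Lambda}{\epsilon^2},\qquad
r=\frac\epsilon{2\sqrt m\,\Lambda'} .
$$

Take $\tilde y$ from Lemma 1(b). For $\xi\sim\mathrm{Unif}(\mathbb B_m)$, define

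$$
\Phi_\xi(x)=x+\tau M(x)^\top\xi,\qquad
u(x)=\mathbb E\,\tilde y(\Phi_\xi(x)),\qquad
B(x)=\mathbb E\,\mathrm J\tilde y(\Phi_\xi(x)).
$$

The map $\Phi_\xi-\mathrm{id}$ is $\tau\Lambda$-Lipschitz, and $\tau\Lambda\le1$. Hence $u$ is $2$-Lipschitz, $B$ is $2\Lambda'$-Lipschitz, $\|B\|\le1$, and $\|u-y\|\le\tau+\rho\le2\epsilon$.

We first show that $B$ passes the test. Fix $x$ and write $M=M(x)$. For any $C^1$ map $Y:\mathbb R^n\to\mathbb R^m$, the divergence theorem applied to $\xi\mapsto Y(x+\tau M^\top\xi)$ gives

$$
\mathbb E\langle M,\mathrm JY(x+\tau M^\top\xi)\rangle=\frac m\tau\,\mathbb E\langle w,Y(x+\tau M^\top w)\rangle .
\tag{14}
$$

For $Y=\tilde y$, the left side is $\langle M,B(x)\rangle$. For the ball average $Y=y_\kappa$, it is at most $\mathcal S_x(M)+2(\tau+\kappa)$, because it averages Jacobians of $y$ within distance $\tau+\kappa$ of $x$. The two right sides differ by at most $m(\rho+\kappa)/\tau$. Letting $\kappa\downarrow0$ yields

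$$
\langle M,B(x)\rangle\le\mathcal S_x(M)+2\tau+\epsilon\le\mathcal S_x(M)+3\epsilon .
\tag{15}
$$

Next we find a smooth map whose Jacobian is close to $B$. For every $v$,

$$
\|u(x+v)-\mathbb E\,\tilde y(\Phi_\xi(x)+v)\|\le\tau\Lambda\|v\| .
$$

As a function of $v$, the expectation equals $u(x)$ at $v=0$ and has Jacobian $B(x)$ there. Thus $\|\nabla u_j(x)-B(x)^\top e_j\|\le\tau\Lambda$ wherever the component $u_j$ is differentiable. It follows that every element of $\partial_ru_j(x)$ is within

$$
\tau\Lambda+2\Lambda'r=2\epsilon/\sqrt m
$$

of $B(x)^\top e_j$.

Apply Lemma 1(a) with radius $r$ to each $u_j$, and call the resulting map $z$. Then $\|\mathrm Jz-B\|_F\le2\epsilon$. This gives $\|\mathrm Jz\|\le2$ and, with (15), the test inequality. Also $\|z-u\|\le2r\sqrt m\le\epsilon$, so $\|z-y\|\le3\epsilon\le1$. Finally, the curvature of $z$ is at most $8\sqrt m/r=16m^{7/2}\epsilon^{-3}\Lambda$. ∎

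### C. Proof of Theorem 1

Assume $L=\delta=1$, and set

$$
\epsilon=\frac\eta{13},\qquad q=2+\ln m,\qquad p=\frac q{q-1},\qquad
\gamma=\frac\epsilon{41},\qquad T=\Big\lceil\frac{21q}{\epsilon^2}\Big\rceil .
$$

For $m\times n$ matrices,

$$
\|M\|_F\le\|M\|_p\le\|M\|_*\le m^{1/q}\|M\|_p\le e\|M\|_p.
$$

For $1<p\le2$, the Ball–Carlen–Lieb inequality [19] gives

$$
\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\ge\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

Hence $R(M)=\frac{q-1}2\|M\|_p^2$ is $1$-strongly convex for $\|\cdot\|_p$. On $\mathcal M$ it satisfies $0\le R\le q/2$.

We construct maps $z_1,\dots,z_T$ with $\|z_t-y\|\le1$, $\|\mathrm Jz_t\|\le2$, and curvature at most

$$
\Lambda_t=(16m^4T\epsilon^{-4})^t.
$$

Associate with $z_t$ the payoff

$$
\ell_t(x,M)=\langle M,\mathrm Jz_t(x)\rangle-\mathcal S_x(M).
$$

It is concave in $M$ and $3$-Lipschitz for the nuclear norm, hence $9$-Lipschitz for $\|\cdot\|_p$.

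*Selecting a test.* Given $z_1,\dots,z_{t-1}$, let $M_t(x)$ maximize

$$
G_t(x,M)=\gamma\sum_{j<t}\ell_j(x,M)-R(M)
$$

over $\mathcal M$. By strong concavity,

$$
G_t(x,M)\le G_t(x,M_t(x))-\tfrac12\|M-M_t(x)\|_p^2,\qquad M\in\mathcal M.
\tag{16}
$$

The functions $G_t(x,\cdot)$ and $G_t(x',\cdot)$ differ on $\mathcal M$ by at most $\gamma T(\Lambda_{t-1}+2)\|x-x'\|$. Apply (16) at $x$ with $M=M_t(x')$, and at $x'$ with $M=M_t(x)$. Adding the two inequalities and using $6\gamma\le1$ gives

$$
\|M_t(x)-M_t(x')\|_F^2\le T\Lambda_{t-1}\|x-x'\|.
\tag{17}
$$

*Making the test field Lipschitz.* Take a maximal $\varrho$-separated subset of $\mathbb R^n$, where $\varrho=\epsilon^2/(mT\Lambda_{t-1})$. By (17), the restriction of $M_t$ to this set is Lipschitz for the Frobenius norm, with constant

$$
\Lambda=T\Lambda_{t-1}\sqrt m/\epsilon.
$$

Extend this restriction by Kirszbraun's theorem, and compose it with the Frobenius projection onto $\mathcal M$. The result is a $\Lambda$-Lipschitz field $\tilde M_t$ that agrees with $M_t$ on the separated set. Every point is within $\varrho$ of that set, so

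$$
\|\tilde M_t-M_t\|_F\le\Lambda\varrho+\sqrt{T\Lambda_{t-1}\varrho}=2\epsilon/\sqrt m.
$$

In particular, $\|\tilde M_t-M_t\|_*\le2\epsilon$.

Let $z_t$ be the map that Lemma 2 provides for $\tilde M_t$. Its curvature is at most $16m^{7/2}\epsilon^{-3}\Lambda=\Lambda_t$, and

$$
\ell_t(x,M_t(x))\le\ell_t(x,\tilde M_t(x))+6\epsilon\le11\epsilon .
\tag{18}
$$

*Averaging.* Fix $x$. By (16), (18) and the Lipschitz bound on $\ell_t$,

$$
\max_{\mathcal M}G_{t+1}\le\max_{\mathcal M}G_t+11\gamma\epsilon+\max_{s\ge0}\big(9\gamma s-\tfrac12s^2\big)\le\max_{\mathcal M}G_t+12\gamma\epsilon .
$$

Since $\max_{\mathcal M}G_1=0$, the map $\hat y=T^{-1}\sum_{t=1}^Tz_t$ satisfies

$$
\langle M,\mathrm J\hat y(x)\rangle-\mathcal S_x(M)\le12\epsilon+\frac q{2\gamma T}\le\eta
\qquad\text{for all }M\in\mathcal M.
$$

The minimax theorem and (5) now give

$$
\min_{V\in\mathcal J_1y(x)}\|\mathrm J\hat y(x)-V\|
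=\max_{M\in\mathcal M}\ \min_{V\in\mathcal J_1y(x)}\langle M,\mathrm J\hat y(x)-V\rangle\le\eta .
$$

This proves (7), and hence (3). Condition (2) holds for every $z_t$ and therefore for $\hat y$. The curvature of $\hat y$ is at most $\Lambda_T$, and

$$
\ln\Lambda_T=T\ln(16m^4T\epsilon^{-4})\le C\eta^{-2}\log(2m)\log(2m/\eta).
$$

This proves (6). ∎

## Appendix B: Proofs for the Lower Bound

### A. Proof of Lemma 3

Fix a unit vector $(d_0,\dots,d_k)$ and a complex number $\zeta$ with $|\zeta|\le1$. In the construction of $F$, multiply the sine of each coordinate of height $h$ and label $t$ by $1+\zeta d_ht$. Call the resulting root value $F^\zeta$. It is a polynomial in $\zeta$ whose linear coefficient is $\sum_hd_hP_h$.

Put $\beta_0=2$ and $\beta_h^2=(1+d_h^2)\beta_{h-1}^2$. We claim that a node of height $h$ has a value of modulus at most $\beta_hr_h$ and a gradient of norm at most $\beta_h$. This is clear for leaves.

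At an internal node with labels $t_j$, write $\omega_j=1+\zeta d_ht_j$ and $\theta_j=a_j/r_h$. Since the labels sum to zero,

$$
\frac1N\sum_j|\omega_j|^2\le1+d_h^2.
\tag{19}
$$

By induction, $\|Hf\|=\|f\|\le\beta_{h-1}r_h$. The bound on the value follows from (19) and the Cauchy–Schwarz inequality.

The children depend on disjoint coordinates, and $H$ is orthogonal. The squared norm of the gradient with respect to the descendants' coordinates is therefore at most

$$
\frac{\beta_{h-1}^2}N\sum_j|\omega_j|^2\sin^2\theta_j .
$$

With respect to the node's own coordinates, it equals

$$
\frac1{Nr_h^2}\sum_j|\omega_j|^2\cos^2\theta_j\,|(Hf)_j|^2
\le\frac{\beta_{h-1}^2}N\sum_j|\omega_j|^2\cos^2\theta_j .
$$

Adding the two bounds and using (19) proves the claim.

Hence $\|\nabla F^\zeta\|\le\beta_k\le2\sqrt e$. Cauchy's coefficient estimate on $|\zeta|=1$ gives $\|\nabla\sum_hd_hP_h\|\le2\sqrt e$. The same induction with $\zeta=0$ gives $\|\nabla F\|\le1$. Therefore $\|\mathrm Jy\|\le\sqrt{1+4e}<4$. ∎

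### B. Proof of Lemma 5

Call a function of the coordinates of a subtree *admissible* if it has curvature at most $\Lambda$ and satisfies (11) for every pair of its coordinates that lie in one family. Admissibility is preserved by negation, averaging, changing the signs of coordinates, and freezing all coordinates outside a smaller subtree.

*A test functional.* For a point $x$ in the coordinate space of a subtree and a scalar $s$, let $s\circ x$ be obtained by multiplying only the coordinates of the subtree's root by $s$.

We define random points $X_h$ recursively. Let $X_0=\pi/2$ with probability $3/4$, and $X_0=-3\pi/2$ otherwise. For $h\ge1$, let

$$
X_h=\Big(\frac\pi2r_hH\sigma,\ \sigma_1\circ X^1,\dots,\sigma_N\circ X^N\Big),
$$

where the first block contains the root's coordinates. The $X^i$ are independent copies of $X_{h-1}$, independent of $\sigma$.

The value of each node is odd in the block of its own coordinates. By (8), (9) and induction, a subtree of height $h$ has value

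$$
N^{-1/2}\|H\sigma\|^2r_{h-1}=r_h
$$

at $X_h$. Thus the functional

$$
\mathcal T_h(Z)=\frac1{2r_h}\,\mathbb E\big[Z(X_h)-Z((-1)\circ X_h)\big]
$$

satisfies $\mathcal T_k(F)=1$ and $\mathcal T_k(F-Z)\le r_k^{-1}\sup|F-Z|$. It suffices to prove that every admissible function on a subtree of height $h$ satisfies

$$
\mathcal T_h(Z)\le\lambda_h:=4\Lambda+25hN^7\eta .
\tag{20}
$$

*Base case.* We have $\mathbb EX_0=0$ and $\mathbb EX_0^2=3\pi^2/4$. Taylor's inequality at zero gives $\mathcal T_0(Z)\le3\pi^2\Lambda/8\le4\Lambda$.

*Approximate additivity.* Let $h\ge1$. Let $v_1,\dots,v_N$ have disjoint supports within one family, and entries of modulus at most $3r_h$. Then

$$
\Big|\Delta_{v_1+\dots+v_N}Z(x)-\sum_i\Delta_{v_i}Z(x)\Big|\le\Gamma:=18N^6\eta r_h.
\tag{21}
$$

Indeed, the expression inside the modulus equals $\sum_i\Delta_{v_i}\Delta_{v_1+\dots+v_{i-1}}Z(x)$. It telescopes into coordinate mixed differences, at most one for each unordered pair of coordinates in the family. There are at most $N^4/2$ pairs, and (11) bounds each term by $36N^2\eta r_h$.

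*Induction step.* Replace $Z$ by $\frac12[Z(x)-Z((-1)\circ x)]$. This preserves admissibility and the value of $\mathcal T_h$. Condition on $X^1,\dots,X^N$, and write

$$
z(b,s)=Z\Big(\frac\pi2r_hb,\ s_1\circ X^1,\dots,s_N\circ X^N\Big).
$$

Then $r_h\mathcal T_h(Z)$ is the expectation of $z(H\sigma,\sigma)$ over $\sigma$ and the $X^i$.

The function $z$ is odd in $b$. Applying (21) to the root's coordinates therefore gives

$$
\Big|z(b,s)-\sum_jb_jz(e_j,s)\Big|\le\Gamma\qquad\text{for }b\in\{\pm1\}^N.
$$

Both $H\sigma$ and $b^i=\sqrt N\,He_i$ are sign vectors, and $H\sigma=N^{-1/2}\sum_i\sigma_ib^i$. Hence

$$
z(H\sigma,\sigma)\le\frac1{\sqrt N}\sum_i\sigma_iz(b^i,\sigma)+(1+\sqrt N)\Gamma .
\tag{22}
$$

The coordinates carried by the roots of $X^1,\dots,X^N$ form one family and have modulus at most $3r_h$. Applying (21) to them gives

$$
\Big|z(b^i,\sigma)-z(b^i,0)-\sum_j\big[z(b^i,\sigma_je_j)-z(b^i,0)\big]\Big|\le\Gamma .
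$$

Multiply by $\sigma_i$ and average over $\sigma$. By (8), the constant terms and the terms with $j\ne i$ vanish. Thus

$$
\mathbb E_\sigma[\sigma_iz(b^i,\sigma)]\le\tfrac12\big[z(b^i,e_i)-z(b^i,-e_i)\big]+\Gamma .
\tag{23}
$$

Now average over $X^i$, keeping the other $X^j$ fixed. The first term on the right of (23) becomes $r_{h-1}\mathcal T_{h-1}(Z_i)$, where $Z_i$ is obtained from $Z$ by freezing all coordinates outside the $i$th child subtree. The function $Z_i$ is admissible, so this term is at most $r_{h-1}\lambda_{h-1}$.

Substituting into (22), and using $1+2\sqrt N\le5N/4$, gives

$$
r_h\mathcal T_h(Z)\le\sqrt N\,r_{h-1}\lambda_{h-1}+(1+2\sqrt N)\Gamma
\le r_h\big(\lambda_{h-1}+25N^7\eta\big).
$$

This proves (20) and the lemma. ∎

## References

[1] Z. Jiang and S. Bolognani, "Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses," arXiv:2609.08021, 2026.

[2] M. Fischer and D. Paccagnan, "Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs," arXiv:2605.16685, 2026.

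[3] Z. Jiang, F. Dörfler, and S. Bolognani, "Incentive-based load curtailment with limited information: A bilevel zeroth-order learning approach," arXiv:2605.26796, 2026.

[4] T. Lin, Z. Zheng, and M. I. Jordan, "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," in *Proc. NeurIPS*, 2022.

[5] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, 2012.

[6] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

[8] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[9] H. Attouch and D. Azé, "Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 10, 1993.

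[10] M.-O. Czarnecki and L. Rifford, "Approximation and regularization of Lipschitz functions: Convergence of the gradients," *Trans. Amer. Math. Soc.*, vol. 358, 2006.

[11] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, vol. 8, 1973.

[12] I. G. Tsar'kov, "Smoothing of Hilbert-valued uniformly continuous maps," *Izv. Math.*, vol. 69, 2005.

[13] M. Blondel and V. Roulet, *The Elements of Differentiable Programming*, arXiv:2403.14606, 2024.

[14] F. H. Clarke, *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[15] D. Azagra, E. Le Gruyer, and C. Mudarra, "Kirszbraun's theorem via an explicit formula," arXiv:1810.10288, 2018.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[17] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," in *Proc. COLT*, 2011.

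[18] O. S. Rothaus, "On 'bent' functions," *J. Combin. Theory Ser. A*, vol. 20, 1976.

[19] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.
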